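# Sharp Energy Preservation for EigenPooling with Connected Supernodes

Claude

*Autonomous unpublished manuscript*

## Abstract

EigenPooling divides a graph into connected subgraphs and keeps the first few Fourier coefficients of a signal on each of them. The original analysis expresses the preserved energy as a ratio of coefficients, but does not bound this ratio. We determine the optimal worst-case bound. Every weighted graph can be divided into at most $K+r$ connected subgraphs so that every signal $x$ loses energy at most
$$C\Big(\log(K+1)+\frac{K}{r+1}\Big)\frac{x^TLx}{\lambda_{K+1}},$$
where $L$ is the Laplacian, $\lambda_{K+1}$ is its $(K+1)$-st eigenvalue, and $C$ is an absolute constant. If the subgraphs may depend on a $d$-dimensional signal, then $K$ of them suffice and the factor becomes $\min\{d,\log(K+1)\}$. Both factors are optimal up to constants, the first for all $0\le r\le K$ and the second for all $d$.

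## 1 Introduction

A hierarchical graph neural network repeatedly merges groups of nodes into supernodes and compresses the features of each group. In EigenPooling, introduced by Ma, Wang, Aggarwal and Tang [1], the groups are connected subgraphs, and each is represented by its first $H$ graph Fourier coefficients.

The truncation is justified in [1] by an approximate energy preserving theorem (Property 3, Theorem 3.5). It states that the reconstruction $x'$ from the pooled signals $x_1,\dots,x_H$ satisfies $\|x'\|^2/\|x\|^2=\sum_{l\le H}\|x_l\|^2/\|x\|^2$. This identity holds for good and bad partitions alike. It leaves open whether a given graph has any partition for which the ratio is close to one on smooth signals.

There is a natural benchmark. Projection onto the first $K$ eigenvectors of the whole graph loses at most $x^TLx/\lambda_{K+1}$, and no linear map of rank $K$ has a better constant. These eigenvectors, however, do not define a coarsened graph. *We determine how much is lost by using connected supernodes instead.* The contributions are as follows:

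- We construct one partition into at most $K+r$ connected subgraphs that is within a factor $O(\log(K+1)+K/(r+1))$ of the benchmark for all signals simultaneously;
- For a given $d$-dimensional signal, we obtain the factor $O(\min\{d,\log(K+1)\})$ with at most $K$ connected subgraphs; and
- We prove matching lower bounds, and show that an analysis through the spectral gaps of the subgraphs must lose a factor of order $K$, however large $r$ is.

## 2 The Framework

**Problem Setting:** Let $\mathcal G$ be an undirected graph on a set $V$ of $N$ nodes, with positive edge weights $w_{uv}$ and Laplacian $L=D-A$. The eigenvalues of $L$ are $0=\lambda_1\le\dots\le\lambda_N$, with orthonormal eigenvectors $u_i$. Fix $1\le K<N$ with $\lambda_{K+1}>0$, and put
$$\lambda=\lambda_{K+1},\qquad \ell=\lceil\log_2(K+1)\rceil .$$
For a signal $X:V\to\mathbb R^d$, write $\|X\|_S^2=\sum_{v\in S}|X(v)|^2$ and $\|X\|=\|X\|_V$. Its smoothness is $s(X)=\sum_{uv}w_{uv}|X(u)-X(v)|^2$, where each edge is counted once. The symbol $\lesssim$ hides an absolute constant.

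A *coarsening* is a partition of $V$ into sets, called supernodes, that induce connected subgraphs. The EigenPooling reconstruction $X'$ is, on each supernode, the orthogonal projection of $X$ onto the first $H\ge1$ Laplacian eigenvectors of that subgraph. The preserved fraction of energy is therefore $1-\|X-X'\|^2/\|X\|^2$.

### 2.1 An Overview of the Results

**Theorem 1.** *For every integer $r\ge0$ there is a coarsening with at most $K+r$ supernodes such that, for all $H\ge1$ and all signals $x$,*
$$\|x-x'\|^2\lesssim\Big(\ell+\frac K{r+1}\Big)\frac{s(x)}{\lambda}.$$

**Theorem 2.** *For every $X:V\to\mathbb R^d$ there is a coarsening with at most $K$ supernodes such that, for all $H\ge1$,*
$$\|X-X'\|^2\lesssim\min\{d,\ell\}\,\frac{s(X)}{\lambda}.$$

The first eigenvector of a connected subgraph is constant. In both theorems it is thus enough to approximate the signal by a function that is constant on each supernode.

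We first find at most $K$ connected *cores* on which signals can be made constant at small cost. The other nodes are then attached along a forest. For Theorem 2 this is a shortest-path forest. For Theorem 1 we select cores that serve all signals at once, and obtain the forest by rounding an electrical flow.

### 2.2 Spectral Preliminaries

For $\varphi\ge0$, let $s_\varphi(Y)=\sum_{uv}w_{uv}\varphi(u)\varphi(v)|Y(u)-Y(v)|^2$. Expanding each edge gives the classical ground-state identity
$$s(\varphi Y)=s_\varphi(Y)+\sum_v\varphi(v)(L\varphi)(v)\,|Y(v)|^2. \tag{1}$$

For $S\subseteq V$, let $\mu(S)$ be the minimum of $s(f)/\|f\|^2$ over nonzero $f$ supported in $S$, with $\mu(\emptyset)=\infty$. There is a nonnegative minimizer $\varphi$, called a ground state. It satisfies $L\varphi\le\mu(S)\varphi$ everywhere, with equality on $S$.

Disjointly supported functions satisfy $s(\sum f_i)\le2\sum s(f_i)$. The min–max principle therefore gives, as in [2, Lemma 2.3]:
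$$\text{there are at most $K$ pairwise disjoint sets with }\mu(S)<\lambda/2. \tag{2}$$

We write $[z]=\min\{1,\max\{0,z\}\}$ and $B_b(f)=s(f)+b\|f\|^2$.

### 2.3 Graph Coarsening from Cores

Let $b>0$ and $A\ge1$. A *$(b,A)$-system in $S$* is a finite, possibly empty, family of functions $\chi_j:V\to[0,1]$ supported in $S$ such that:

1. $(L+b)\chi_j\le Ab\,(\chi_j-\frac78)_+$ for every $j$;
2. $h=\sum_j\chi_j\le\frac32$, and the sets $\{\chi_j>\frac12\}$ are disjoint;
3. $\mu(\{v\in S:h(v)\le\frac12\})>b$.

Its *top* is $Z=\bigcup_j\{\chi_j>\frac78\}$. Its *cost* is
$$W(X)=\sum_j\min_a\|\chi_j(X-a)\|^2 .$$
The minimizing $a=a_j(X)$ is a weighted mean, so $W$ is a positive semidefinite quadratic form.

**Lemma 3.** *Suppose every $R\subseteq S$ with $\mu(R)\le b$ contains a set $T$, from a given collection, with $\mu(T)\le A_0b$. Then there is a $(b,2^{10}(A_0+1))$-system in $S$ in which each function is supported in a set of the collection.*

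*Proof.* For such a $T$, minimize $B_b(\chi)/\|(\chi-\frac78)_+\|^2$ over functions $\chi:V\to[0,1]$ supported in $T$ with $\max\chi>\frac78$. The numerator is bounded away from zero, so the minimum $q$ is attained.

We bound $q$ by Maz'ya's truncation [3]. Let $f$ be a ground state of $T$, and put $f_i=[2^{-i}f-1]$ for $i\in\mathbb Z$. These are nondecreasing functions of $f$ with $\sum2^if_i=f$, so $\sum4^iB_b(f_i)\le B_b(f)$. If $f(v)>0$, then $f_i(v)=1$ for some $i$ with $2^i>f(v)/4$. Hence $\sum4^i\|(f_i-\frac78)_+\|^2\ge2^{-10}\|f\|^2$, and $q\le2^{10}(A_0+1)b$.

Decreasing a positive coordinate of the minimizer is allowed, which gives $(L+b)\chi\le q(\chi-\frac78)_+$ there. At a zero coordinate this inequality is automatic.

Start with $h=0$. While $R=\{v\in S:h(v)\le\frac12\}$ has $\mu(R)\le b$, add such a minimizer supported in $R$. Each step preserves condition 2 and strictly shrinks $R$. ∎

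We fix one minimizer for each $T$ and $b$. For a given $b$, the construction can then produce only finitely many systems.

**Lemma 4.** *For a $(b,A)$-system in $S$ and any $f$ supported in $S$,*
$$b\|f\|^2\lesssim s(f)+Ab\|f\|_Z^2 .$$

*Proof.* We may assume $f\ge0$. By (1) and conditions 1 and 2,
$$s(hf)+b\|hf\|^2\le\tfrac94s(f)+Ab\|f\|_Z^2.$$
Condition 3 applies to $g=(f-2hf)_+$ and gives $b\|g\|^2\le s(g)\le2s(f)+8s(hf)$. Finally, $f\le g+2hf$. ∎

**Lemma 5.** *Let $\varphi_j\ge0$ satisfy $L\varphi_j\le\alpha\varphi_j$, with the sets $\{\varphi_j>\frac12\}$ disjoint. The cutoffs $\psi_j=[4\varphi_j-2]$ satisfy, for every $Y$,*
$$s(\psi_jY)+\alpha\|\psi_jY\|^2\lesssim s_{\varphi_j}(Y)+\alpha\|\varphi_jY\|^2 .$$
*For any vectors $a_j$, the signal $\widetilde X=X-\sum_j\psi_j(X-a_j)$ equals $a_j$ on $\{\varphi_j\ge\frac34\}$, and*
$$s(\widetilde X)+\alpha\|X-\widetilde X\|^2\lesssim s(X)+\sum_j\big(s_{\varphi_j}(X)+\alpha\|\varphi_j(X-a_j)\|^2\big). \tag{3}$$

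*Proof.* Drop the index, and take an edge with $\varphi(u)\ge\varphi(v)$. Since $\psi\le2\varphi$ and $0\le\psi(u)-\psi(v)\le4(\varphi(u)-\varphi(v))$,
$$|\psi Y(u)-\psi Y(v)|\le4|\varphi Y(u)-\varphi Y(v)|+6\varphi(v)|Y(u)-Y(v)|.$$
Square, use $\varphi(v)^2\le\varphi(u)\varphi(v)$, sum over the edges and apply (1). Inequality (3) follows because the $\psi_j$ have disjoint supports. ∎

In particular, the cutoffs of a $(b,A)$-system satisfy
$$\sum_js(\psi_jf)\lesssim s(f)+Ab\|f\|^2. \tag{4}$$

Now suppose a family satisfies conditions 1 and 2 with $Ab=\lambda/5$. For $\frac34\le t\le\frac78$, its *$t$-cores* are the connected components of the subgraphs induced by the individual sets $\{\chi_j>t\}$. For such a component $Q$, put $\varphi_Q=(\chi_j-t)\mathbf 1_Q$. Then $L\varphi_Q\le L\chi_j$ on $Q$, and $L\varphi_Q\le0$ elsewhere. Hence
$$L\varphi_Q\le\tfrac\lambda5\varphi_Q. \tag{5}$$
By (2), there are at most $K$ $t$-cores. Their union contains $Z$.

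## 3 Theoretical Analysis

We first show that every set with small $\mu$ contains a subset on which signals vary little. We then assemble these subsets into coarsenings, and finally discuss permutation invariance.

### 3.1 A Local View

The next lemma begins with a change of density in the spirit of Maurey's factorization theorem [4].

**Lemma 6.** *Let $0<b<\lambda/16$, $X:V\to\mathbb R^d$ and $\tau=\min\{d,\ell\}$. There is a function $\rho\ge0$ with $b\|\rho\|^2\le2\tau s(X)$ and the following property. Every $R$ with $\mu(R)\le b$ contains a set $T$ with $\mu(T)\le10b$ on which $|X-a|\le144\rho$ for some vector $a$.*

*Proof.* If $s(X)=0$, take $\rho=0$ and intersect $R$ with a suitable component of $\mathcal G$. Otherwise put
$$\Gamma(v)=\tfrac12\sum_uw_{uv}|X(u)-X(v)|^2,\qquad \sigma=\tau\big(\Gamma+s(X)/N\big)>0.$$
The function $B_b(\rho)-2\sum_v\sigma(v)\log\rho(v)$ attains its minimum on $(0,\infty)^V$. The minimizer satisfies $(L+b)\rho=\sigma/\rho$, so $B_b(\rho)=\sum\sigma=2\tau s(X)$. By (1), for every $f$,
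$$B_b(f)=s_\rho(f/\rho)+\sum_v\sigma(v)f(v)^2/\rho(v)^2. \tag{6}$$

*Making $\rho$ nearly constant.* Let $f$ be a ground state of $R$. Apply the inequality $yz(\log y-\log z)^2\le(y-z)^2$ to $f$ and to $f/\rho$, on the edges where $f$ is positive at both ends. With (6), this gives
$$s_f(\log\rho)\le2s(f)+2s_\rho(f/\rho)\le6b\|f\|^2.$$
For $i\in\mathbb Z$, let $\theta_i(y)=\cos(y-i\pi/2)$ if $|y-i\pi/2|\le\pi/2$, and $\theta_i(y)=0$ otherwise. The map $y\mapsto(\theta_i(y))_i$ is 1-Lipschitz, and its values are unit vectors. By (1), $\sum_is(f\theta_i(\log\rho))\le7b\|f\|^2$. Hence some $R'\subseteq R$ has $\mu(R')\le7b$ and $t_0\le\rho\le24t_0$ on $R'$, for some $t_0>0$.

Put $\omega=72t_0$. If $\varphi\ge0$ is supported in $R'$ and $L\varphi\le8b\varphi$, then (6) yields
$$s_\varphi(X)\le\sum_v\varphi(v)^2\Gamma(v)\le\frac{(24t_0)^2}{\tau}B_b(\varphi)\le\frac{b\omega^2}{\tau}\|\varphi\|^2. \tag{7}$$

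*The case $\tau=\ell$.* We claim that some $S\subseteq R'$ with $\mu(S)\le8b$ has a ground state $\varphi$ satisfying
$$\min_a\|\varphi(x-a)\|^2\le(\ell/b)\,s_\varphi(x)\quad\text{for all }x. \tag{8}$$
If (8) fails for $\varphi$, the form $s_\varphi$ has, relative to the weight $\varphi^2$, a mean-zero eigenfunction $g$ with eigenvalue $\nu<b/\ell$. Testing the eigenvalue equation against $g_+$ and $g_-$ gives $s_\varphi(g_\pm)\le\nu\|\varphi g_\pm\|^2$. By (1), the supports of $\varphi g_\pm$ are two disjoint subsets of $S$ with $\mu\le\mu(S)+b/\ell$. If the claim were false, $\ell$ rounds of splitting, starting from $R'$, would give $2^\ell>K$ disjoint sets with $\mu\le8b$. This contradicts (2).

By (7) and (8), there is a vector $a$ with $\|\varphi(X-a)\|\le\omega\|\varphi\|$. Put $g=(2\omega-|X-a|)_+$. The triangle inequality gives $\|\varphi g\|\ge\omega\|\varphi\|$. By (1) and (7),
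$$s(\varphi g)\le s_\varphi(X)+8b\|\varphi g\|^2\le9b\|\varphi g\|^2.$$
Take $T=\operatorname{supp}(\varphi g)$.

*The case $\tau=d$.* Let $\varphi$ be a ground state of $R'$. Let $k(y)$ be proportional to $\prod_i\cos(\pi\sqrt d\,y_i/(2\omega))$ on the cube $|y_i|\le\omega/\sqrt d$, zero elsewhere, and normalized by $\int k^2=1$. Then $\int\partial_ik\,\partial_jk=\delta_{ij}\pi^2d/(4\omega^2)$, so
$$\int(k(y-a)-k(z-a))^2\,da\le\frac{\pi^2d}{4\omega^2}|y-z|^2.$$
By (1) and (7), $\int s(\varphi k(X-a))\,da\le(7+\pi^2/4)b\|\varphi\|^2$. Also $\int\|\varphi k(X-a)\|^2da=\|\varphi\|^2$. For some $a$, the support of $\varphi k(X-a)$ is therefore the required set. ∎

Put $A_1=11\cdot2^{10}$.

**Corollary 7.** *Let $0<b<\lambda/16$, and let $S_1,\dots,S_m$ be disjoint sets.*

*(a) For each $X:V\to\mathbb R^d$, there are $(b,A_1)$-systems in the $S_i$ with total cost $W(X)\lesssim\min\{d,\ell\}s(X)/b$.*

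*(b) There is a random choice of $(b,A_1)$-systems in the $S_i$, with finitely many outcomes, such that $\mathbb EW(x)\lesssim\ell s(x)/b$ for all $x$.*

*Proof.* Lemmas 3 and 6 give $W(X)\le\frac32\,144^2\|\rho\|^2$, which proves (a). For a positive semidefinite $N\times N$ matrix $Y$, apply (a) to $X=Y^{1/2}$. One of the finitely many choices then satisfies $\operatorname{tr}(Y(W-C\ell L/b))\le0$, with $C$ absolute. The minimax theorem, with $Y$ ranging over matrices of trace one, gives (b). ∎

To remove the randomness in (b), we need sets $S_i$ on which every outcome has small trace. For a quadratic form $q$, write
$$\operatorname{Tr}q=\sum_{\lambda_i>0}q(u_i)/\lambda_i,$$
and let $\operatorname{Var}_T(z)=\min_a\|z-a\|_T^2$.

**Lemma 8.** *There is an absolute constant $0<\kappa\le1$ such that the following holds for $0<\beta<\lambda/16$. There are positive semidefinite forms $e_v$ with $\sum_ve_v(x)\lesssim\ell s(x)/\beta$. Moreover, every $R$ with $\mu(R)\le\kappa\beta$ contains a set $T$ with $\mu(T)\lesssim\beta$ that admits a linear map $x\mapsto\hat x\in\mathbb R^T$ satisfying*
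$$(x(v)-\hat x(v))^2\lesssim e_v(x)\quad(v\in T),\qquad \operatorname{Tr}\big(x\mapsto\operatorname{Var}_T(\hat x)\big)\lesssim\ell/\beta .$$

*Proof.* Take the random $(\beta,A_1)$-system in $V$ from Corollary 7(b). List the functions $\chi_j$ of all its outcomes. Let $p_j>0$ be the probability of the outcome containing $\chi_j$, and let $\psi_j$ be its cutoff. Define
$$e_v(x)=\sum_{j:\,\chi_j(v)>1/2}p_j\,(x(v)-a_j(x))^2.$$
Then $\sum_ve_v\le4\,\mathbb EW$, as required. By (4),
$$\sum_jp_jB_\beta(\psi_jg)\lesssim B_\beta(g)\quad\text{for all }g. \tag{9}$$

Let $f$ be a ground state of $R$ with $\|f\|=1$. For small enough $\kappa$, Lemma 4 gives $\sum_jp_j\|\psi_jf\|^2\ge c_1$. Inequality (9) gives $\sum_jp_jB_\beta(\psi_jf)\le C_1\beta$. Here $c_1,C_1>0$ are absolute. Fix an absolute $\varepsilon\in(0,1)$ with $C_1\varepsilon+4\varepsilon^2<c_1$.

*Selecting a subfamily.* For an index set $J$, put $\theta_J=(\sum_{j\in J}p_j\psi_j^2)^{1/2}$. Start with all indices, and repeatedly remove from $J$ any $j$ with
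$$\|\psi_jf\|^2_{\{\theta_J\ge2\varepsilon\}}\le\varepsilon B_\beta(\psi_jf)/\beta .$$
For a fixed $v$, the terms $p_j\psi_j(v)^2$ removed while $\theta_J(v)<2\varepsilon$ sum to at most $4\varepsilon^2$. If every index were removed, we would get $c_1\le C_1\varepsilon+4\varepsilon^2$. So the process ends with $J\ne\emptyset$.

Put $U=R\cap\{\theta_J>\varepsilon\}$, and $T_j=U\cap\{\chi_j>\frac12\}$ for $j\in J$. The function $g_j=(\theta_J-\varepsilon)_+\psi_jf$ is supported in $T_j$, and
$$\|g_j\|^2>\varepsilon^3B_\beta(\psi_jf)/\beta.$$
For $g\ge0$, the reverse triangle inequality gives $s(\theta_Jg)\le\sum_ip_is(\psi_ig)$. Taking $g=\psi_jf$ and using (9), we obtain $s(g_j)\lesssim B_\beta(\psi_jf)$. Hence $\mu(T_j)\lesssim\beta$ for every $j\in J$.

*Bounding the trace.* Let $m(v)=\sum_{j\in J:\,v\in T_j}p_j$, which exceeds $\varepsilon^2$ on $U$. Give $\mathbb R^J$ the inner product with weights $p_j|T_j|$, and give $\mathbb R^U$ the one with weights $m(v)$. Define
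$$(Pa)(v)=\frac1{m(v)}\sum_{j\in J:\,v\in T_j}p_ja_j,\qquad \hat x=Pa(x).$$
Jensen's inequality gives $(x(v)-\hat x(v))^2\le e_v(x)/\varepsilon^2$.

The adjoint $P^*$ takes averages over the sets $T_j$. The operator $M=P^*P$ satisfies $0\preceq M\preceq I$ and $\operatorname{tr}M\le\varepsilon^{-2}\sum_{j\in J}p_j$. In the weighted norms,
$$\sum_{j\in J}p_j\sum_{v\in T_j}(z(v)-a_j)^2=\|z\|^2-2\langle z,Pa\rangle+\|a\|^2.$$
Minimizing over $z$ with $a=a(x)$ shows that $Gx=(I-M)^{1/2}a(x)$ satisfies $\|Gx\|^2\le\sum_ve_v(x)\lesssim\ell s(x)/\beta$. Minimizing over $a$ with $z=\hat x$ gives
$$\sum_{j\in J}p_j\operatorname{Var}_{T_j}(\hat x)=\langle a(x),(M-M^2)a(x)\rangle=\|M^{1/2}Gx\|^2.$$
Applying $\operatorname{Tr}$ to this form gives at most a constant times $(\ell/\beta)\operatorname{tr}M\lesssim(\ell/\beta)\sum_{j\in J}p_j$. Thus one of the $T_j$ is the required set. ∎

### 3.2 A Global View

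**Property 1: Energy Preservation for a Given Signal.**

*Proof of Theorem 2.* Apply Corollary 7(a) in $V$ with $A_1b=\lambda/5$, and take the at most $K$ cores at level $\frac34$. By (3), there is a signal $\widetilde X$, constant on each core, with
$$s(\widetilde X)+\lambda\|X-\widetilde X\|^2\lesssim\min\{d,\ell\}s(X).$$
Lemma 4, applied to indicator functions, shows that every component of $\mathcal G$ contains a core.

Give the edge $uv$ the length $|\widetilde X(u)-\widetilde X(v)|$, and let $g$ be the distance to the union of the cores. Then $s(g)\le s(\widetilde X)$ and $g=0$ on $Z$. Lemma 4 gives $\lambda\|g\|^2\lesssim s(\widetilde X)$.

Attach the remaining nodes to the cores along a shortest-path forest. The resulting parts are connected, and $\widetilde X(v)$ differs from the value on its core by at most $g(v)$. The triangle inequality completes the proof. ∎

**Property 2: Common Cores for All Signals.** We use the higher-rank form of the theorem of Marcus, Spielman and Srivastava [5], due to Cohen and to Brändén [6]; see also [7].

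**Theorem A.** *Let $Y_1,\dots,Y_m$ be independent random positive semidefinite matrices, each taking finitely many values. If $\sum_i\mathbb EY_i\preceq I$ and $\mathbb E\operatorname{tr}Y_i\le\varepsilon$ for all $i$, then $\|\sum_iY_i\|\le(1+\sqrt\varepsilon)^2$ with positive probability.*

**Lemma 9.** *There is a family satisfying conditions 1 and 2 with $Ab=\lambda/5$ whose top $Z$ and cost $W$ satisfy*
$$\mu(V\setminus Z)\gtrsim\lambda,\qquad W(x)\lesssim\ell s(x)/\lambda\quad\text{for all }x.$$

*Proof.* Let $C_0\ge1$ be an absolute constant to be chosen, and put $\beta=\lambda/(5A_1C_0)$. Lemmas 3 and 8 give a $(\kappa\beta,A_2)$-system in $V$, with $A_2$ absolute, whose functions are supported in sets from Lemma 8. Let $\zeta_i$ be its cutoffs and $S_i$ their disjoint supports. Let $\hat x^{(i)}$ be the corresponding map from Lemma 8, restricted to $S_i$. Restriction does not increase the variance.

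Take random $(C_0\beta,A_1)$-systems in the $S_i$ from Corollary 7(b), with costs $W_i$. Replace their joint distribution by the product of its marginals. This leaves $\mathbb E\sum W_i$ unchanged. Their union always satisfies conditions 1 and 2.

Let $g$ vanish on the top $Z$ of this union. Lemma 4 in each $S_i$, followed by (4), gives
$$C_0\beta\sum_i\|\zeta_ig\|^2\lesssim\sum_is(\zeta_ig)\lesssim s(g)+\beta\|g\|^2.$$
Lemma 4 for the system in $V$ gives $\beta\|g\|^2\lesssim s(g)+\beta\sum_i\|\zeta_ig\|^2$. These implicit constants do not depend on $C_0$. For a large enough $C_0$ we obtain $\beta\|g\|^2\lesssim s(g)$. Hence $\mu(V\setminus Z)\gtrsim\lambda$ in every outcome.

For every $z$ we have $W_i(z)\le\frac32\operatorname{Var}_{S_i}(z)$. So, in every outcome,
$$\sum_iW_i(x-\hat x^{(i)})\lesssim\sum_ve_v(x)\lesssim\ell s(x)/\lambda. \tag{10}$$
The independent forms $q_i(x)=W_i(\hat x^{(i)})$ therefore satisfy
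$$\sum_i\mathbb Eq_i(x)\lesssim\ell s(x)/\lambda,\qquad \operatorname{Tr}q_i\lesssim\ell/\lambda.$$
Apply Theorem A to their rescaled matrices in the basis $\{u_k/\sqrt{\lambda_k}:\lambda_k>0\}$. Some outcome has $\sum q_i(x)\lesssim\ell s(x)/\lambda$ on $(\ker L)^\perp$. By (10), the same bound holds there for $W=\sum W_i$. Each $W_i$ vanishes on $\ker L$, since its expectation does. The bound thus holds for all $x$. ∎

Making all signals constant on the cores may multiply their smoothness by $\ell$. The next lemma charges this increase to the number of supernodes that the cores leave unused. Let $\mathcal U=\operatorname{span}\{u_i:i\le K,\ \lambda_i>0\}$.

**Lemma 10.** *For the family of Lemma 9, let $K-D(t)$ be the number of $t$-cores. There is $t\in[\frac34,\frac78]$ for which the quadratic form*
$$E(x)=\min\{s(y)+\lambda\|x-y\|^2:\ y\text{ is constant on each $t$-core}\},$$
*viewed on $\mathcal U$ with the inner product $s$, has norm $\lesssim\ell$ and trace $\lesssim K+\ell D(t)$.*

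*Proof.* The norm bound holds for every $t$, by (3) and Lemma 9.

Choose $t$ to maximize $D(t)^{1/3}+16K^{1/3}t$ among the multiples of $2^{-\ell-4}$ in $[\frac34,\frac78]$. Comparison with $\frac78$ shows that $t\ge\frac{13}{16}$. For $\delta=2^{-i}$ with $4\le i\le\ell+4$, maximality gives
$$D(t-\delta)\le\big(D(t)^{1/3}+16\delta K^{1/3}\big)^3\le4D(t)+2^{14}\delta^3K. \tag{11}$$

Let $Q$ range over the $(t-\delta)$-cores. On their union, consider the form $\sum_Qs_{\varphi_Q}(g)$ relative to $\sum_Q\|\varphi_Qg\|^2$. Its kernel consists of the functions constant on each $Q$, and has dimension $K-D(t-\delta)$. On the span of the eigenfunctions with eigenvalue at most $\lambda/5$, (1) and (5) give
$$s\Big(\sum_Q\varphi_Qg\Big)\le\frac{4\lambda}5\Big\|\sum_Q\varphi_Qg\Big\|^2.$$
This span therefore has dimension at most $K$. Hence, for $x$ in a subspace of codimension at most $D(t-\delta)$,
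$$\sum_Q\min_a\|\varphi_Q(x-a)\|^2\le\frac5\lambda\sum_Qs_{\varphi_Q}(x)\le\frac{5s(x)}\lambda .$$
Each $t$-core lies in one of the sets $\{\varphi_Q>\delta\}$. Applying (3) to the functions $\varphi_Q/\delta$ shows that $E(x)\lesssim\delta^{-2}s(x)$ on this subspace.

The largest $4D(t)$ eigenvalues of $E$ on $\mathcal U$ sum to $O(\ell D(t))$. By (11), at most $2^{14}8^{-i}K$ of the others exceed $C4^i$, where $C$ is absolute and $4\le i\le\ell+4$. By the norm bound, we may take $C$ so that none exceeds $C4^{\ell+4}$. Their sum is therefore $O(K+\sum_i4^i8^{-i}K)=O(K)$. ∎

**Property 3: Energy Preservation for All Signals.** It remains to attach the other nodes. The next lemma is a trace-dependent form of matrix partial coloring [8, 9]. We prove it with a barrier function, a method introduced for sparsification in [10].

**Lemma 11.** *Let $B_j,C_j$ be symmetric matrices with $-C_j\preceq B_j\preceq C_j$ for $1\le j\le n$. Suppose $\sum C_j\preceq M$, $\|M\|\le\sigma$ and $\operatorname{tr}M\le\nu$, where $\sigma,\nu>0$. Every subspace $\mathcal H\subseteq\mathbb R^n$ of dimension at least $n/3$ contains a point $\xi\in[-1,1]^n$ with at least $n/12$ coordinates equal to $\pm1$ and*
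$$\Big\|\sum_j\xi_jB_j\Big\|\le25\sqrt{\sigma\nu/n}.$$

*Proof.* Put $u=25\sqrt{\sigma\nu/n}$, $\gamma=\nu/(n\sigma)$ and $B(\xi)=\sum\xi_jB_j$. Maximize
$$\gamma|\xi|^2+\log\det(u^2I-B(\xi)^2)$$
over $\xi\in\mathcal H\cap[-1,1]^n$ with $\|B(\xi)\|<u$. The maximum is attained. At a maximizer, write $B=B(\xi)$ and $R_\pm=(uI\pm B)^{-1}$.

Shrinking $\xi$ cannot increase the objective, so $\operatorname{tr}(B^2(u^2I-B^2)^{-1})\le\gamma n$. Also
$$R_++R_-=\tfrac2u\big(I+B^2(u^2I-B^2)^{-1}\big).$$
The numbers $t_j=\operatorname{tr}((R_++R_-)C_j)\ge0$ thus sum to at most $\frac2u(\nu+\sigma\gamma n)=4\nu/u=:t$.

Suppose fewer than $n/12$ coordinates equal $\pm1$. Fewer than $n/12$ have $t_j>12t/n$. The vectors of $\mathcal H$ vanishing on both kinds of coordinates form a subspace $\mathcal H'$ of dimension greater than $n/6$.

The negative Hessian of the logarithmic term is the positive semidefinite form
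$$q(y)=\sum_\pm\|R_\pm^{1/2}B(y)R_\pm^{1/2}\|_F^2.$$
If $-C\preceq B'\preceq C$, then $\|B'\|_F\le\operatorname{tr}C$, as one sees in an eigenbasis of $B'$. So the $j$-th diagonal entry of $q$ is at most $t_j^2$, and the trace of $q$ on $\mathcal H'$ is at most $12t^2/n$. Some unit vector $y\in\mathcal H'$ has $q(y)\le72t^2/n^2$.

Small steps in both directions $\pm y$ are allowed, so $2\gamma\le q(y)$. This gives $u^2\le576\sigma\nu/n$, a contradiction. ∎

**Lemma 12.** *Consider a directed acyclic multigraph with one sink, and a flow $\phi\ge0$ with positive net outflow at every other node. Let $A_e\succeq0$, and suppose $\sum\phi_eA_e$ has norm at most $\sigma>0$ and trace at most $\nu>0$. For each integer $r\ge0$, there is a flow $\phi'\ge0$ with the same net outflows in which at most $r$ nodes use more than one outgoing edge, and*
$$\Big\|\sum\phi'_eA_e\Big\|\lesssim\sigma+\frac\nu{r+1}.$$

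*Proof.* The support of any such flow connects every node to the sink. Its cycle rank $m$ is the number of its edges minus the number of non-sink nodes. Thus $m$ bounds the number of nodes that use several outgoing edges.

Suppose $m\ge2$. In the undirected support, repeatedly delete leaves, and then suppress the nodes of degree two. The remaining multigraph has minimum degree at least three. Its number $n$ of edges therefore satisfies $m\le n\le3(m-1)$. Each of these edges represents a path, possibly closed, in the support. Let $f_j$ be the smallest flow value on the $j$-th path.

A signed circulation on the support vanishes off these paths. On the $j$-th path it has values $\epsilon_e\xi_jf_j$, where the signs $\epsilon_e$ are fixed by the orientations. The possible vectors $\xi$ form a space of dimension $m$. Summing along the $j$-th path, put
$$B_j=f_j\sum\epsilon_eA_e,\qquad C_j=f_j\sum A_e .$$
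The constraint $\sum\xi_j\operatorname{tr}B_j=0$ leaves dimension at least $m-1\ge n/3$.

Apply Lemma 11, choose the sign of $\xi$ so that at least $n/24$ coordinates equal $-1$, and add the circulation to the flow. The flow stays nonnegative, the trace is unchanged, and the cycle rank falls to at most $23m/24$. The norm bound becomes $\sigma+25\sqrt{\sigma\nu/m}$, so its square root grows by at most $13\sqrt{\nu/m}$.

Repeat until $m\le\max\{r,1\}$. The increments of the square root are dominated by a geometric series with sum $O(\sqrt{\nu/(r+1)})$. This proves the lemma for $r\ge1$.

If $r=0$ and one cycle remains, push flow around it, in a direction that does not increase the trace, until an edge vanishes. This must happen because the graph is acyclic. The norm is then at most the trace, which is at most $\nu$. ∎

*Proof of Theorem 1.* Take the cores of Lemma 10, let $Z_t$ be their union, and put $D=D(t)$. The minimizer $\tilde x$ in the definition of $E(x)$ is linear in $x$. Let $F(v)$ be the vector with coordinates $\tilde u_i(v)/\sqrt{\lambda_i}$, for $u_i\in\mathcal U$.

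Let $\pi$ be a sum of ground states, one for each component of $\mathcal G-Z_t$. Then $\pi=0$ on $Z_t$. Elsewhere $\pi>0$ and, by Lemma 9, $L\pi\gtrsim\lambda\pi$.

Orient each edge $e=uv$ with $\pi(u)>\pi(v)$ from $u$ to $v$, and discard the other edges. Put
$$\delta_e=\pi(u)-\pi(v),\qquad\phi_e=w_e\delta_e,\qquad A_e=\frac{(F(u)-F(v))(F(u)-F(v))^T}{\delta_e}.$$
Regard $Z_t$ as one sink. The net outflow at $v\notin Z_t$ is $(L\pi)(v)>0$. The matrix $\sum\phi_eA_e$ represents the form $s(\tilde x)\le E(x)$ on $\mathcal U$. Lemmas 10 and 12 give a flow $\phi'$ with at most $r+D$ branching nodes and
$$\Big\|\sum\phi'_eA_e\Big\|\lesssim\ell+\frac{K+\ell D}{r+D+1}\lesssim\ell+\frac K{r+1}. \tag{12}$$

From each node $v$, follow the unique used outgoing edges until reaching a branching node or a node of $Z_t$. Call this path $P_v$ and its last node $o(v)$. Form one supernode for each branching node and one for each core, and assign $v$ according to $o(v)$. The supernodes are connected, and there are at most $(r+D)+(K-D)=K+r$ of them.

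Let $x\in\mathcal U$. Then $\tilde x=\langle c,F\rangle$ for a vector $c$ with $|c|^2=s(x)$. Since $\sum_{e\in P_v}\delta_e\le\pi(v)$, the Cauchy–Schwarz inequality gives
$$(\tilde x(v)-\tilde x(o(v)))^2\le\pi(v)\sum_{e\in P_v}c^TA_ec\lesssim\frac{(L\pi)(v)}\lambda\sum_{e\in P_v}c^TA_ec.$$
A non-branching node sends all its flow along one edge, so $\sum_{v:\,e\in P_v}(L\pi)(v)\le\phi'_e$. Summing over $v$ and using (12), we get
$$\|\tilde x-\tilde x\circ o\|^2\lesssim\Big(\ell+\frac K{r+1}\Big)\frac{s(x)}\lambda.$$
The function $\tilde x\circ o$ is constant on each supernode, and $\|x-\tilde x\|^2\le E(x)/\lambda\lesssim\ell s(x)/\lambda$. This proves the bound on $\mathcal U$.

A general signal has two further spectral components. The one in $\ker L$ is constant on each supernode. The one in $\operatorname{span}\{u_i:i>K\}$ has squared norm at most $s(x)/\lambda$. ∎

### 3.3 Permutation Invariance

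The constructions above involve choices. With a random coarsening, they can be made independent of the order of the nodes, and the term $K/(r+1)$ disappears.

**Corollary 13.** *There is a distribution on coarsenings with at most $K$ supernodes such that $\mathbb E\|x-x'\|^2\lesssim\ell s(x)/\lambda$ for all $x$ and all $H\ge1$. It can be chosen to commute with every relabeling of the nodes.*

*Proof.* Let $\Pi$ denote averaging over supernodes. Apply the minimax argument of Corollary 7 to Theorem 2 with $H=1$. It gives a distribution with $\mathbb E(I-\Pi)\preceq C\ell L/\lambda$. These distributions form a compact convex set. Its unique element of least Euclidean norm commutes with relabeling. ∎

## 4 Worst-Case Graphs

This section answers two questions:

- Is the dependence on the number $r$ of extra supernodes necessary?
- Can a few more filters remove the logarithm?

**Proposition 14.** *For all $K\ge1$ and $r\ge0$, there is a graph with $\lambda_{K+1}\ge K$ in which every coarsening with at most $K+r$ supernodes has:*

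*(a) a signal with $s(x)>0$ and $\|x-x'\|^2\ge s(x)/(2(r+1))$ for $H=1$;*

*(b) a supernode with at least two nodes whose subgraph has spectral gap at most $2$.*

*Proof.* Take $K$ disjoint unit-weight cliques of size $n=K+r+1$. Add $r+1$ hubs, each joined to every clique node with weight $1/n$. If $x$ has mean zero on each clique, then $s(x)\ge K\|x\|^2$. Hence $\lambda_{K+1}\ge K$.

If all hubs were singleton supernodes, the cliques would need $K$ more supernodes. So some supernode $S$ contains a hub and a clique node. The indicator of that clique has smoothness $r+1$ and squared error at least $\frac12$. This proves (a).

For (b), if $S$ meets only one clique, use the indicator of a hub as a test function in the subgraph. Its smoothness is at most $1$, and its variance is at least $\frac12$. Otherwise use the indicator of the smallest nonempty intersection of $S$ with a clique, of size $a\le|S|/2$. Its smoothness is at most $(r+1)a/n\le a$, and its variance is at least $a/2$. ∎

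**Proposition 15.** *Suppose $p=\min\{d,\ell\}\ge23$. There are a graph with $\lambda_{K+1}\gtrsim p$ and a signal $X:V\to\mathbb R^d$ with $s(X)>0$ such that $\|X-X'\|^2\ge s(X)/4$ for every coarsening with at most $2K$ supernodes and every $H\le p/12$.*

*Proof.* Take $q=\lceil Ke^{-p/16}\rceil$ disjoint copies of the hypercube $\{\pm1\}^p$, so that $N=q2^p>K$. Let $X$ give the coordinates, padded with zeros. Then $\|X\|^2=Np$ and $s(X)=2Np$.

The eigenvalue $2i$ has multiplicity $q\binom pi$. Since $K\ge2^{p-1}$, we have $q\le2Ke^{-p/16}$. Choose an absolute $\delta>0$ with $\sum_{i\le\delta p}\binom pi\le e^{p/32}$. At most $2Ke^{-p/32}\le K$ eigenvalues are at most $2\delta p$, so $\lambda_{K+1}>2\delta p$.

On a supernode $S$, the preserved energy is at most the sum of the $H$ largest squared singular values of $X|_S$. This sum equals $\sum_{z\in S}|Pz|^2$ for some rank-$H$ orthogonal projection $P$ of $\mathbb R^p$. For uniform $z$ in the cube and a standard Gaussian $g$ in the range of $P$,
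$$\mathbb Ee^{|Pz|^2/4}=\mathbb Ee^{\langle g,z\rangle/\sqrt2}\le\mathbb Ee^{|g|^2/4}=2^{H/2}.$$
By Jensen's inequality, the energy preserved on $S$ is at most $|S|\,(4\ln(2^p/|S|)+2H\ln2)$. Summing and applying Jensen's inequality again gives
$$\|X'\|^2\le N\big(4\ln(2K/q)+2H\ln2\big)\le Np/2 .$$
Thus $\|X-X'\|^2\ge Np/2=s(X)/4$. ∎

For $H=1$, these examples show that each upper bound has the right order.

- **Theorem 1 is sharp for all $0\le r\le K$.** Proposition 14 forces the factor $K/(2(r+1))\ge\frac14$. When $\ell\ge23$, one coordinate of the signal in Proposition 15 with $d=\ell$ forces a factor of order $\ell$.
- **Theorem 2 and Corollary 13 are sharp.** Proposition 15 covers $\min\{d,\ell\}\ge23$; for the corollary, take $d=\ell$ and average over the coordinates. Otherwise take $K$ disjoint unit edges, each with signal values $\pm1$. Then $\lambda_{K+1}=2$, and the squared error is $s(x)/2$.

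Proposition 15 also shows that the logarithm remains necessary for every fixed $H$.

## 5 Related Work

The closest earlier estimate we know is the step approximation lemma of Kwok, Lau, Lee, Oveis Gharan and Trevisan [2, Lemma 3.1], stated for the normalized Laplacian. It approximates one nonnegative function $f$ by a function with $2k+1$ values, with squared error at most $4s(f)/\lambda_k$. The level sets depend on $f$ and need not be connected. Theorem 2 gives connected parts, matches their number to the eigenvalue index, and covers every dimension. Theorem 1 removes the dependence on the signal.

For a prescribed partition, Pesenson [11] bounds the error of averaging through the spectral gaps of the subgraphs. Loukas [12] gives sufficient conditions for a coarsening with connected parts to preserve a low-frequency subspace. Oveis Gharan and Trevisan [13] prove that a partition into at most $K$ parts with inner conductance $\Omega(\lambda_{K+1}/K^2)$ exists, again for the normalized Laplacian. Sun, Zhang and Zhou [14] give faster algorithms for related decompositions. Through Cheeger's inequality, the existence result yields an error of order $K^4s(x)/\lambda_{K+1}^2$ in the degree-weighted norm. The plan of finding cores and then attaching the other nodes appears in [13]. Proposition 14(b) shows that a logarithmic factor cannot be obtained from the gaps of the subgraphs alone.

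Logarithmic losses and hypercube-type examples are familiar from higher-order Cheeger inequalities [15, 16], including the sharp form of Li [17]. Those results produce sparse cuts from small eigenvalues. Rounding a flow to a forest is the subject of confluent flows [18]. Lemma 12 controls a matrix cost and allows additional roots.

## 6 Conclusion

We have replaced the energy identity for EigenPooling by a quantitative guarantee on every weighted graph. Relative to the best linear compression of rank $K$, averaging over $K+r$ connected supernodes loses a worst-case factor $\Theta(\log(K+1)+K/(r+1))$ for $0\le r\le K$. For a given $d$-dimensional signal, $K$ supernodes lose $\Theta(\min\{d,\log(K+1)\})$. The results are existential: we have not optimized the constants, and we do not claim an efficient algorithm.

## References

[1] Y. Ma, S. Wang, C. C. Aggarwal and J. Tang. Graph convolutional networks with EigenPooling. KDD 2019. arXiv:1904.13107.

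[2] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan and L. Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. STOC 2013. arXiv:1301.5584.

[3] V. Maz'ya. *Sobolev Spaces*. Springer, 1985.

[4] B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.

[5] A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics* 182, 2015.

[6] M. B. Cohen. Improved spectral sparsification and Kadison–Singer for sums of higher-rank matrices. Banff lecture, 2016. P. Brändén. Hyperbolic polynomials and the Kadison–Singer problem. arXiv:1809.03255.

[7] M. Bownik. Selector form of Weaver's conjecture, Feichtinger's conjecture, and frame sparsification. arXiv:2405.18235.

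[8] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA 2020.

[9] L. C. Lau, R. Wang and H. Zhou. Spectral sparsification by deterministic discrepancy walk. SOSA 2025.

[10] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41, 2012.

[11] I. Z. Pesenson. Sampling by averages and average splines on Dirichlet spaces and on combinatorial graphs. arXiv:1901.08726.

[12] A. Loukas. Graph reduction with spectral and cut guarantees. *JMLR* 20, 2019. arXiv:1808.10650.

[13] S. Oveis Gharan and L. Trevisan. Partitioning into expanders. SODA 2014. arXiv:1309.3223.

[14] H. Sun, Y. Zhang and Y. Zhou. Faster cluster decomposition with stronger bi-criteria guarantee. arXiv:2611.06008.

[15] J. R. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM* 61, 2014.

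[16] A. Louis, P. Raghavendra, P. Tetali and S. Vempala. Many sparse cuts via higher eigenvalues. STOC 2012.

[17] Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369.

[18] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM* 54, 2007.
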